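# Sharp Conditions for Reducing the Controlled Heat Equation with Variable Coefficients on a Half-Axis to the Equation with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $w_t=\frac1\rho(kw_x)_x+\gamma w$, $x>0$, with a bounded Neumann control. We assume that the Liouville transform takes it to $W_t=W_{xx}-rW$ on a half-axis, with a bounded real potential $r\in C^1$. Fardigola and Khalina proved that, if $\int_0^\infty x|r|\,dx<\infty$, then an isomorphism of the state spaces maps the reachable sets of the equation with constant coefficients onto those of this system. We determine how far their hypothesis can be relaxed. Put $p(x)=\int_x^\infty r$. Such an isomorphism exists if $\limsup_{x\to\infty}x|p(x)|<3/4$, and none exists for $r=\frac34(1+x)^{-2}$. In the class $\sup_x x\int_x^\infty p^2<\infty$, it exists if and only if all solutions to $-\phi''+r\phi=\xi^2\phi$, $\xi\in\mathbb R$, satisfy $\int_0^R|\phi|^2\le C\int_R^{2R}|\phi|^2$, $R\ge1$, with one constant $C$. For potentials of constant sign near infinity, we obtain a criterion without assuming any decay.

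*Key words:* heat equation, reachable set, transformation operator, Jost solution.

## 1. Introduction

Boundary control of the heat equation on a half-axis has been investigated in [3, 6, 7, 8, 9, 16]. The present paper concerns the system

$$w_t=\frac1\rho(kw_x)_x+\gamma w,\qquad \Big(\sqrt{k/\rho}\,w_x\Big)\Big|_{x=0}=u,\qquad x>0,\ t\in(0,T),\tag{1.1}$$

with a control $u\in L^\infty(0,T)$. The functions $\rho,k\in C^1[0,\infty)$ are positive, $\rho k\in C^2[0,\infty)$, and $\gamma$ is real. Put

$$\sigma(x)=\int_0^x\sqrt{\rho/k},\qquad Q_1=\sqrt{k/\rho}\,\frac{(\rho k)'}{4\rho k},\qquad Q_2=\sqrt{k/\rho}\,Q_1'+Q_1^2,\qquad r=(Q_2-\gamma)\circ\sigma^{-1}.$$

Throughout the paper we assume, as in [9], that

$$\sigma(+\infty)=+\infty,\qquad r\in L^\infty(0,\infty)\cap C^1[0,\infty).\tag{1.2}$$

Fardigola and Khalina [9] suppose in addition that

$$\int_0^\infty x|r(x)|\,dx<\infty.\tag{1.3}$$

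Using Marchenko's transformation operator [14], they construct an isomorphism of the state spaces that maps the reachable sets of the system with $\rho=k=1$, $\gamma=0$ onto those of (1.1). Their controllability theorems are deduced from this equivalence. The same method is applied to the Dirichlet control in [8] and to the wave equation in [5].

We ask when such an isomorphism exists, with no restriction on its form. Theorems 2.2–2.4 give the following answers.

* Condition (1.3) can be replaced by $\limsup x\,|\int_x^\infty r|<3/4$, where the integral may converge conditionally. The constant $3/4$ is the best possible.
* If $\sup_x x\int_x^\infty(\int_y^\infty r)^2dy<\infty$, then equivalence is characterized by one inequality for the solutions to the stationary equation. The same inequality characterizes the boundedness and invertibility of the transformation operator.
* If $r$ has constant sign near infinity, then equivalence forces $\int_x^\infty|r|=O(1/x)$, and the inequality has to be checked at zero energy only.

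Potentials that change sign arbitrarily far out and lie outside the class in the second item are not treated. The thresholds refer to the equivalence itself, and individual controllability properties may survive beyond them. For instance, the absence of nonzero null-controllable states follows for every bounded $r$ from the backward uniqueness theorem in [4].

Transformation operators have been studied before without (1.3). Miura potentials with a Riccati representative in $L^1\cap L^2$ are considered in [10], and perturbed Bessel operators in [13]. For the exact potential $\mu x^{-2}$, the $L^2$-norms of the Buschman–Erdélyi operators are known explicitly and degenerate at $\mu=3/4$; see [17]. A related degeneration occurs in the exterior energy estimates for the wave equation in dimension four [1]. The closest general results are for Jacobi and CMV matrices [11, 19]. There the boundedness and invertibility of transformation operators are related to Helson–Szegő, Muckenhoupt and Carleson conditions on the spectral or scattering data. Our conditions are imposed on the potential and on the solutions to the differential equation, and our negative results exclude all isomorphisms.

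The classical pointwise estimates of the Marchenko kernel are not available in our class. In Section 3, we cut off the potential at the points $2^j$. The difference of two consecutive Jost solutions solves the original equation up to the cut, and this gives geometric decay of the dyadic blocks of the kernel. In Section 4, we show that an arbitrary isomorphism sends exponentials to Jost solutions multiplied by a holomorphic function, and we bound this function from below. Explicit sufficient conditions are derived in Section 5, and examples are given in Section 6.

## 2. Spaces, operators and main results

We write $L^2$ and $H^m$ for the spaces of complex-valued functions on $(0,\infty)$, and $\|\cdot\|$ for the norm of $L^2$. The letters $C,c$ denote positive constants independent of the variables in the estimate. The relation $a\asymp b$ means $cb\le a\le Cb$.

The operator $\mathbf SW=(\rho k)^{-1/4}W\circ\sigma$ maps $H^1$ isomorphically onto the state space of (1.1), which is identified in [9] with a space of even functions. For $w=\mathbf SW$, system (1.1) becomes

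$$W_t=W_{xx}-rW,\qquad W_x(0,t)=v(t),\tag{2.1}$$

where $v=\sqrt[4]{(\rho k)(0)}\,u+Q_1(0)W(0,\cdot)$. Since $W(0,\cdot)$ is continuous, $u\in L^\infty$ if and only if $v\in L^\infty$. Thus it suffices to consider (2.1), and the assumption $(\rho k)'(0)=0$ made in [9] is not needed. System (2.1) with $r=0$ is called *free*.

Let $A_rg=-g''+rg$ for $g\in H^2$, with no boundary condition. A function $W\in C([0,T];H^1)$ is a *solution* to (2.1) with a control $v\in L^\infty(0,T)$ if $\widetilde W(t)=\int_0^tW(s)\,ds$ satisfies

$$\widetilde W(t)\in H^2,\qquad W(t)-W(0)=-A_r\widetilde W(t),\qquad \widetilde W_x(0,t)=\int_0^tv,\qquad t\in[0,T].\tag{2.2}$$

This is the usual weak formulation, integrated in time. Let $\mathcal R_T^r(W^0)$ be the set of end states $W(T)$ of all solutions with $W(0)=W^0$.

**Definition 2.1.** System (2.1) is *equivalent to the free system* if there is a bounded invertible linear operator $\mathbf U$ on $H^1$ such that

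$$\mathcal R_T^r(\mathbf UZ^0)=\mathbf U\,\mathcal R_T^0(Z^0),\qquad T>0,\ Z^0\in H^1.\tag{2.3}$$

This is the property established in [9, Section 2.1] under (1.3). It does not matter whether states are real or complex: a real operator satisfying (2.3) can be complexified, and the operator constructed below is real.

We write $\zeta=\xi+i\eta$ and $e_\zeta(x)=e^{i\zeta x}$. The functions $e_\zeta$, $\eta>0$, span a dense subspace of $L^2$ and of $H^1$. Since $r$ is bounded, the equation

$$-\phi''+r\phi=\zeta^2\phi\tag{2.4}$$

has at most one solution in $L^2$ up to a factor, and such a solution belongs to $H^2$.

### 2.1. Main results

Consider the following hypothesis.

**(H)** The improper integral $p(x)=\int_x^\infty r$ converges, and there is $M\ge1$ such that $\int_x^\infty p^2\le M/(1+x)$ for $x\ge0$.

This is the Maz'ya–Verbitsky condition for the form boundedness of $r$ with respect to $-d^2/dx^2$ [15]. Under (H), equation (2.4) with $\eta>0$ has a Jost solution $f(x,\zeta)=e^{i\zeta x}(1+o(1))$, $x\to\infty$ (Lemma 3.2). For real $\zeta=\xi$, we consider the inequality

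$$\int_0^R|\phi|^2\le C\int_R^{2R}|\phi|^2\quad\text{for all }R\ge1\text{ and all solutions }\phi\text{ to (2.4)}.\tag{D}$$

**Theorem 2.2.** *Assume* (H). *The following assertions are equivalent.*

(i) *System* (2.1) *is equivalent to the free system.*

(ii) $\sup_{\eta>0}\eta\,\|f(\cdot,\zeta)\|^2<\infty$, *where the supremum is over all $\zeta$ in the upper half-plane.*

(iii) *Inequality* (D) *holds for all $\xi\in\mathbb R$ with one constant $C$.*

(iv) *The correspondence $e_\zeta\mapsto f(\cdot,\zeta)$ extends to an automorphism $\mathbf T$ of $L^2$ and of $H^1$. For each $T>0$, it maps the solutions to the free system onto the solutions to* (2.1).

**Theorem 2.3.** *Let $r\ge0$ or $r\le0$ on some half-axis $[x_0,\infty)$. System* (2.1) *is equivalent to the free system if and only if*

$$\sup_{x>0}\ x\int_x^\infty|r|<\infty\tag{2.5}$$

*and* (D) *holds for $\xi=0$.*

**Theorem 2.4.** *If the improper integral $\int_0^\infty r$ converges and*

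$$\limsup_{x\to\infty}\ x\,\Big|\int_x^\infty r\Big|<\frac34,\tag{2.6}$$

*then* (H) *and all assertions of Theorem 2.2 hold. For $r=\frac34(1+x)^{-2}$, the left-hand side of* (2.6) *equals $3/4$, and system* (2.1) *is not equivalent to the free system.*

Under (1.3), the left-hand side of (2.6) is zero, and $\mathbf{ST}$ is the operator used in [9]. Applying $\mathbf T$ to the results of [7] for the free system, we see that both controllability theorems of [9] hold under (2.6). That is, only the zero state is controllable to zero, and every state is approximately controllable to every state in any time.

In Theorem 2.2, the implication (iv)⇒(i) is obvious. Theorems 3.3 and 3.4 give (iii)⇒(iv), and Theorem 4.2 gives (i)⇒(ii)⇒(iii). Theorems 2.3 and 2.4 are proved in Section 5.

## 3. The transformation operator $\mathbf T$ and its application to a control system

In this section, (H) is assumed and $\Lambda=144M$. For a solution $\phi$ to (2.4), put

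$$\phi^{[1]}=\phi'+p\phi,\qquad E_\phi(x)=|\phi(x)|^2+\big(|\xi|+1/x\big)^{-2}|\phi^{[1]}(x)|^2.$$

Equation (2.4) is equivalent to the system

$$\phi'=-p\phi+\phi^{[1]},\qquad(\phi^{[1]})'=p\phi^{[1]}-(p^2+\zeta^2)\phi.\tag{3.1}$$

The constants in the next two lemmas depend on $r$ only through $M$.

**Lemma 3.1.** (i) *If $R>0$ and $0\le\eta R\le\Lambda$, then $E_\phi(x)\asymp E_\phi(R)$ for $x\in[R/2,2R]$.*

(ii) *If $\eta=0$, then $\int_R^{2R}|\phi|^2\asymp RE_\phi(R)$ and $\int_0^1|\phi|^2\le CE_\phi(1)$.*

*Proof.* Let $\tau=|\xi|+1/R$ and $N^2=|\phi|^2+\tau^{-2}|\phi^{[1]}|^2$. By (3.1),

$$|(\log N)'|\le|p|+\frac{p^2+|\tau^2-\zeta^2|}{2\tau}.$$

Since $|\tau^2-\zeta^2|\le C\tau/R$ and $\tau\ge1/R$, the right-hand side has a bounded integral over $[R/2,2R]$. For $R=1$, the same is true over $[0,1]$. This proves (i) and both upper bounds in (ii).

For the lower bound, put $I=\int_R^{2R}|\phi|^2$ and $\mathcal E=RE_\phi(R)$. Take a cutoff $0\le\chi\le1$ supported in $(R,2R)$, equal to $1$ on its middle third, with $|\chi'|\le C/R$. By (i) and (H), the norms of $\phi^{[1]}$ and $(\chi\phi)'$ in $L^2(R,2R)$ do not exceed $C\tau\sqrt{\mathcal E}$. Hence $\sup|\chi\phi|^2\le C\tau\sqrt{I\mathcal E}$. Integrating the identity $(\phi^{[1]}\bar\phi)'=|\phi^{[1]}|^2-(p^2+\xi^2)|\phi|^2$ against $\chi^2$, we get

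$$\int\chi^2|\phi^{[1]}|^2\le\tau^2I+C\tau^2\sqrt{I\mathcal E}.$$

By (i), it follows that $\mathcal E\le C(I+\sqrt{I\mathcal E})$, so $\mathcal E\le CI$. ∎

Thus (D) is equivalent to

$$\int_0^R|\phi|^2\le CRE_\phi(R),\qquad R\ge1,\tag{3.2}$$

with comparable constants. It is enough to check (3.2) for real solutions and $\xi\ge0$.

**Lemma 3.2.** *For $\eta>0$, the Jost solution $f(x,\zeta)$ exists and is holomorphic in $\zeta$. Moreover:*

(i) *$|fe^{-i\zeta x}-1|\le1/4$ and $|f^{[1]}|\le2|\zeta|e^{-\eta x}$ if $\eta(1+x)\ge\Lambda$;*

(ii) *there is $n_0=n_0(M)$ such that $|f(x,\zeta)|\le C(\eta x)^{-n_0}$ for $0<x\le\Lambda/\eta$;*

(iii) *for $0<\delta\le1$ and $x\ge\delta/\eta$, we have $\int_{\mathbb R}|f(x,\zeta)e^{-i\zeta x}-1|^2d\xi\le C_\delta\,\eta$.*

*Proof.* Write $f=e^{i\zeta x}(a+b)$, $f^{[1]}=i\zeta e^{i\zeta x}(a-b)$ and $\nu=ip^2/(2\zeta)$. Then (3.1) becomes

$$a'=-pb+\nu(a+b),\qquad b'=-2i\zeta b-pa-\nu(a+b).\tag{3.3}$$

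We solve the equation $(a,b)=(1,0)+\mathcal B(a,b)$, where

$$\mathcal B(a,b)(x)=\Big(\int_x^\infty\big(pb-\nu(a+b)\big)ds,\ \int_x^\infty e^{2i\zeta(s-x)}\big(pa+\nu(a+b)\big)ds\Big).$$

Let $X=\max\{0,\Lambda/\eta-1\}$ and $\epsilon=\eta^{-1/2}\|p\|_{L^2(X,\infty)}\le1/12$. On $[X,\infty)$, use the norm $\|a\|_\infty+\|b\|_\infty+\sqrt\eta\,\|b\|_2$. We have $|\nu|\le p^2/(2\eta)$. The Cauchy–Schwarz and Young inequalities therefore give

$$\|\mathcal B\|\le\epsilon+\tfrac54\epsilon^2\le\tfrac15.$$

The Neumann series yields a solution with $\|(a-1,b)\|\le1/4$, which proves (i). Increasing $X$, we see that $(a,b)\to(1,0)$ at infinity. The series converges locally uniformly in $\zeta$, and the solution is continued to $[0,X]$ by (2.4).

By (i), $E_f(\Lambda/\eta)\le C$. Repeated application of Lemma 3.1(i) gives (ii).

To prove (iii), fix $\eta$ and regard $a-1$ and $b$ as functions of $x$ with values in $L^2_\xi=L^2(\mathbb R,d\xi)$. The kernels of $\mathcal B$ were estimated by quantities independent of $\xi$. Hence $\|\mathcal B\|\le1/5$ for such functions as well.

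Let $(a_1,b_1)=\mathcal B(1,0)$. We have $\|1/\zeta\|_{L^2_\xi}=\sqrt{\pi/\eta}$, and Plancherel's theorem gives

$$\Big\|\int_x^\infty e^{2i\zeta(s-x)}p(s)\,ds\Big\|_{L^2_\xi}^2=\pi\int_x^\infty e^{-4\eta(s-x)}p(s)^2ds.$$

Consequently, the norm of $(a_1,b_1)$ on $[X,\infty)$ is at most $C\sqrt\eta$, and the same is true of $(a-1,b)$. Also, $\|a_1(x)\|_{L^2_\xi}+\|b_1(x)\|_{L^2_\xi}\le C_\delta\sqrt\eta$ for $x\ge\delta/\eta$.

For $\delta/\eta\le x\le X$, the function $n(x)=\|a(x)-1\|_{L^2_\xi}+\|b(x)\|_{L^2_\xi}$ therefore satisfies

$$n(x)\le C_\delta\sqrt\eta+\int_x^X\big(|p|+p^2/\eta\big)n\,ds.$$

(To ensure finiteness, one first restricts $\xi$ to a bounded interval.) The coefficient has integral at most $C_\delta$ over $[\delta/\eta,\Lambda/\eta]$. Gronwall's inequality completes the proof. ∎

**Theorem 3.3.** *Let* (D) *hold uniformly in $\xi\in\mathbb R$. Then there is a real automorphism $\mathbf T$ of $L^2$, $H^1$ and $H^2$ such that $\mathbf Te_\zeta=f(\cdot,\zeta)$ and*

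$$A_r\mathbf Tg=\mathbf TA_0g,\qquad(\mathbf Tg)'(0)=g'(0)+\ell(g),\qquad g\in H^2,\tag{3.4}$$

*where $\ell$ is a bounded functional on $H^1$.*

*Proof.* Take a smooth function $0\le\chi\le1$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $j\ge1$, put $p_j=\chi(2^{-j}\cdot)p$ and $r_j=-p_j'$. The potentials $r_j$ are uniformly bounded and satisfy (H) with the same $M$. They coincide with $r$ on $[0,2^j]$ and vanish beyond $2^{j+1}$.

We use two classical facts for compactly supported potentials [14, Chap. 3]. First, the Jost solution for $r_j$ is

$$f_j(x,\zeta)=(\mathbf T_je_\zeta)(x),\quad\eta\ge0,\qquad(\mathbf T_jg)(x)=g(x)+\int_x^\infty K_j(x,y)g(y)\,dy.$$

The kernel $K_j$ is real and bounded, and it is supported in $\{0\le x\le y,\ x+y\le2^{j+2}\}$. The Volterra operator $\mathbf T_j$ is invertible on $L^2$. Second, for compactly supported $h\in L^2$ and $F(\zeta)=\int_0^\infty h\,f_j(\cdot,\zeta)$, Parseval's identity for the Dirichlet problem reads

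$$\|h\|^2=\frac1{2\pi}\int_0^\infty|F(-\xi)-S_j(\xi)F(\xi)|^2d\xi+\sum_n\frac{|F(i\kappa_n)|^2}{\|f_j(\cdot,i\kappa_n)\|^2}.\tag{3.5}$$

Here $|S_j|=1$, and $-\kappa_n^2$ are the finitely many negative Dirichlet eigenvalues.

*Step 1: boundedness.* Apply Lemma 3.2(iii) with $\eta=2^{-j}$ and $\delta=1/4$. By Plancherel's theorem and the support property,

$$\int K_j(x,y)^2dy\le C2^{-j},\qquad x\ge2^{j-2}.$$

Hence $D_j=K_{j+1}-K_j$ satisfies

$$\iint_{x\ge2^{j-1}}D_j^2\,dy\,dx\le C.\tag{3.6}$$

For real $\xi$, the function

$$d(x)=\int D_j(x,y)e^{i\xi y}dy=f_{j+1}(x,\xi)-f_j(x,\xi)$$

solves (2.4) with the potential $r$ on $[0,2^j]$. By (D), there is $\theta<1$, independent of $\xi$, such that $\int_0^R|d|^2\le\theta\int_0^{2R}|d|^2$ for $1\le R\le2^{j-1}$. Therefore,

$$\int_0^{2^m}|d|^2\le C\theta^{j-m}\int_{2^{j-1}}^{2^j}|d|^2,\qquad0\le m\le j.$$

Put $I_0=(0,1)$ and $I_m=(2^{m-1},2^m)$ for $m\ge1$. Integrating over $\xi$ and using (3.6), we get

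$$\|D_j\|_{L^2(I_m\times(0,\infty))}\le C\theta^{(j-m)/2}.$$

For $m>j$, this estimate follows directly from (3.6).

The kernel $D_j$ vanishes on $I_m\times I_l$ unless $m\le l\le j+3$. Thus $K^\sharp=|K_1|+\sum_j|D_j|$ vanishes on $I_m\times I_l$ for $l<m$, and

$$\|K^\sharp\|_{L^2(I_m\times I_l)}\le C\theta^{(l-m)/2},\qquad l\ge m.\tag{3.7}$$

It follows that $K^\sharp$ is the kernel of a bounded operator on $L^2$. Since $|K_j|\le K^\sharp$ and $K_j$ converges almost everywhere, the operators $\mathbf T_j$ are uniformly bounded. By dominated convergence, $\mathbf T_j\to\mathbf T$ and $\mathbf T_j^*\to\mathbf T^*$ strongly for some operator $\mathbf T$.

*Step 2: invertibility.* By Lemma 3.2(i), $\|f_j(\cdot,i\kappa)\|^2\ge c/\kappa$. If $\kappa'<\kappa$ correspond to two Dirichlet eigenvalues, then the eigenfunctions are orthogonal. Hence

$$\frac c\kappa\le\|\mathbf T_j(e_{i\kappa}-e_{i\kappa'})\|^2\le\frac{C(\kappa-\kappa')^2}{\kappa\kappa'(\kappa+\kappa')}.$$

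Thus $\kappa/\kappa'\ge1+c$, and so $\sum_n\kappa_ne^{-\kappa_ns}\le C/s$ for $s>0$, uniformly in $j$.

In (3.5), we have $F(\zeta)=\int g\,e_\zeta$ with $g=\mathbf T_j^*h$. Plancherel's theorem and Hilbert's inequality give

$$\|h\|^2\le2\|g\|^2+C\iint\frac{|g(x)||g(y)|}{x+y}\,dx\,dy\le C\|\mathbf T_j^*h\|^2.$$

Therefore $\|\mathbf T_j^{-1}\|\le C$. In the limit, both $\mathbf T$ and $\mathbf T^*$ are bounded below, so $\mathbf T$ is invertible on $L^2$.

*Step 3: intertwining.* If $g=\int\tilde g(\xi)e_\xi\,d\xi\in C_c^\infty(\mathbb R)$, then $\mathbf T_jg=\int\tilde g(\xi)f_j(\cdot,\xi)\,d\xi$. Hence

$$(\mathbf T_jg)''=r_j\mathbf T_jg+\mathbf T_jg'',$$

and this extends to $g\in H^2$ by density. The right-hand side converges in $L^2$. Thus $\mathbf T_jg\to\mathbf Tg$ in $H^2$, and the first relation in (3.4) holds.

Since $p_j\to p$ in $L^2$, the construction in Lemma 3.2 gives $f_j\to f$ for large $x$. Both $\mathbf Te_\zeta$ and $f(\cdot,\zeta)$ solve (2.4), so they coincide.

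Given $h\in H^2$, choose $g\in H^2$ with $(A_0+1)g=\mathbf T^{-1}(A_r+1)h$. Then $h-\mathbf Tg$ is an $L^2$-solution to (2.4) with $\zeta=i$, and hence a multiple of $\mathbf Te_i$. Thus $\mathbf TH^2=H^2$. By interpolation, $\mathbf T$ is an automorphism of $H^1$.

*Step 4: the boundary term.* For real $\xi$, put $h_j(x,\xi)=f_j(x,\xi)-e^{i\xi x}$. On $[0,1]$, we have $h_j''+\xi^2h_j=r(h_j+e^{i\xi x})$. Let $y$ solve $y''+\xi^2y=0$ with the same Cauchy data as $h_j$ at $0$. Then

$$|h_j-y|\le\frac{C(1+\|h_j\|_{L^2(0,1)})}{1+|\xi|}\quad\text{on }[0,1],\qquad|y'(0)|\le C(1+|\xi|)\|y\|_{L^2(0,1)}.$$

Hence $|h_j'(0,\xi)|\le C+C(1+|\xi|)\|h_j\|_{L^2(0,1)}$. By (3.7),

$$\int_{\mathbb R}\frac{|h_j'(0,\xi)|^2}{1+\xi^2}\,d\xi\le C+C\int_0^1\!\!\int K_j^2\,dy\,dx\le C.$$

For $g\in C_c^\infty(\mathbb R)$, it follows that

$$|(\mathbf T_jg)'(0)-g'(0)|=\Big|\int\tilde g(\xi)h_j'(0,\xi)\,d\xi\Big|\le C\|g\|_{H^1(\mathbb R)}.$$

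Letting $j\to\infty$, and using density and an extension operator bounded in both $H^1$ and $H^2$, we obtain the second relation in (3.4). ∎

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, $Z$ solves the free system with a control $v^0\in L^\infty(0,T)$ if and only if $W=\mathbf TZ$ solves* (2.1) *with the control*

$$v(t)=v^0(t)+\ell(Z(t)).$$

*In particular, $\|v-v^0\|_{L^\infty(0,T)}\le C\max_t\|Z(t)\|_{H^1}$, with $C$ independent of $T$.*

*Proof.* The function $\ell(Z(\cdot))$ is continuous, and $\widetilde W=\mathbf T\widetilde Z$. By Theorem 3.3, relations (2.2) for $Z$ and for $W$ are equivalent. ∎

## 4. Necessary conditions for equivalence

In this section, $\mathbf U$ is an arbitrary operator satisfying Definition 2.1. Hypothesis (H) is assumed only in Theorem 4.2.

**Lemma 4.1.** *For $\eta>0$, the function $\psi_\zeta=\mathbf Ue_\zeta$ solves* (2.4), *and $\eta\|\psi_\zeta\|^2\asymp1$.*

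*Proof.* We first show that a solution to (2.1) with $W(0)=W(T)=0$ vanishes. By (2.2), the entire functions $\widehat W(z)=\int_0^Te^{zt}W\,dt$ and $\widehat v(z)=\int_0^Te^{zt}v\,dt$ satisfy

$$A_r\widehat W=z\widehat W,\qquad\widehat W_x(0,z)=\widehat v(z).$$

If $v\ne0$, then the Weyl function $\widehat W(0,z)/\widehat v(z)$ of the Neumann problem is meromorphic in $\mathbb C$. The spectrum is then discrete, which is impossible for a bounded potential on a half-axis. Hence $v=0$. Self-adjointness of the Neumann problem gives $\widehat W(z)=0$ for nonreal $z$, so $W=0$.

The function $e^{-\zeta^2t}e_\zeta$ solves the free system. By (2.3), for each $n\in\mathbb N$, some solution to (2.1) joins $\psi_\zeta$ to $e^{-\zeta^2/n}\psi_\zeta$ in time $1/n$. Concatenating its multiples, we get a solution on $[0,1]$ equal to $e^{-\zeta^2t}\psi_\zeta$ at $t=0,1/n,\dots,1$. These solutions have the same end points for all $n$, so they coincide. By continuity, $e^{-\zeta^2t}\psi_\zeta$ is a solution, and (2.2) gives $A_r\psi_\zeta=\zeta^2\psi_\zeta$.

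Put $\psi=\psi_\zeta$ and $\tau^2=1+|\zeta|^2$. Then $\|\psi\|_{H^1}^2\asymp\tau^2/\eta$ and $\|\psi''\|\le C\tau^2\|\psi\|$. The inequality $\|\psi'\|^2\le C\|\psi\|\|\psi''\|$ gives $\|\psi\|_{H^1}\le C\tau\|\psi\|$. Conversely, integration by parts gives

$$|\zeta|^2\|\psi\|^2\le C\|\psi\|_{H^1}^2+|\psi(0)\psi'(0)|\le C\|\psi\|_{H^1}^2+C\tau\|\psi\|\|\psi'\|.$$

Thus $\tau\|\psi\|\asymp\|\psi\|_{H^1}$, and the lemma follows. ∎

**Theorem 4.2.** *Under* (H), *the implications* (i)⇒(ii)⇒(iii) *in Theorem 2.2 hold.*

*Proof of* (i)⇒(ii). Put $\Phi(\zeta)=\eta\|f(\cdot,\zeta)\|^2$. By Lemma 3.2(i), $\Phi\ge c$ everywhere, and $\Phi\le C$ for $\eta\ge\Lambda$. By Lemma 4.1, $\psi_\zeta=m(\zeta)f(\cdot,\zeta)$, where $m$ is holomorphic and has no zeros. The harmonic function $G=-2\log|m|$ satisfies

$$|G-\log\Phi|\le C.\tag{4.1}$$

The functionals $g\mapsto(\mathbf Ug)(x)$ are bounded on $H^1$ uniformly in $x$. Hence $\psi_\zeta(x)=\int_0^\infty(\alpha_x+i\zeta\beta_x)e_\zeta$ with $\|\alpha_x\|+\|\beta_x\|\le C$. Let $d\omega=d\xi/(1+\xi^2)$ and $0<\eta,\delta\le1$. Plancherel's theorem gives $\int|\psi_\zeta(x)|^2d\omega\le C$, and therefore

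$$\int_{\mathbb R}\eta\int_0^{\delta/\eta}|\psi_\zeta|^2dx\,d\omega\le C\delta.$$

Recall that $\eta\|\psi_\zeta\|^2\ge c$. Thus, outside a set of $\xi$ of $\omega$-measure at most $C\delta$, at least half of $\|\psi_\zeta\|^2$ comes from $x>\delta/\eta$. For these $\xi$,

$$\Phi(\zeta)\le2\eta\int_{\delta/\eta}^\infty|f|^2dx\le2+4\eta\int_{\delta/\eta}^\infty e^{-2\eta x}|fe^{-i\zeta x}-1|^2dx.\tag{4.2}$$

The first inequality in (4.2) and Lemma 3.2(i), (ii) give

$$\omega\{\Phi>C\delta^{-2n_0}\}\le C\delta.$$

Hence the functions $\log^+\Phi(\cdot+i\eta)$, $0<\eta\le1$, are bounded in $L^2(\omega)$. The second inequality in (4.2) and Lemma 3.2(iii) give

$$\omega\{\Phi>3\}\le C\delta+C_\delta\eta.$$

So $\log^+(\Phi/3)$ tends to zero in measure as $\eta\to0$. Consequently, it tends to zero in $L^1(\omega)$.

The function $G$ is bounded below, and it is bounded for $\operatorname{Im}z\ge\Lambda$. Its Herglotz representation in the half-plane $\operatorname{Im}z>\eta$ therefore has no linear term. By (4.1), for fixed $z$ and small $\eta$,

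$$G(z)\le C+C_z\int\log^+\big(\Phi(\xi+i\eta)/3\big)\,d\omega,$$

where the first constant does not depend on $z$. Letting $\eta\to0$, we get $G\le C$, which proves (ii).

*Proof of* (ii)⇒(iii). Let $\phi$ be a real solution at the energy $\xi_0^2$, $\xi_0\ge0$, and let $R\ge1$. Put $\eta=\Lambda/R$, $\xi=\xi_0+\eta$ and $f=f(\cdot,\zeta)$. By Lemma 3.2(i),

$$J(x):=\operatorname{Im}(f'\bar f)=2\xi\eta\int_x^\infty|f|^2\ge c\,\xi,\qquad0\le x\le R.$$

The Wronskian $\mathcal W=\phi f'-\phi'f$ satisfies $\operatorname{Im}(\mathcal W\bar f)=\phi J$. Hence

$$|\phi|\le C\xi^{-1}|\mathcal W||f|\quad\text{on }[0,R].\tag{4.3}$$

Moreover, $\mathcal W'=(\xi_0^2-\zeta^2)\phi f$ and $|\xi_0^2-\zeta^2|\le C\xi\eta$. Thus $|\mathcal W'|\le C\eta|f|^2|\mathcal W|$. By (ii) and Gronwall's inequality, we have on $[0,R]$

$$|\mathcal W(x)|\le C|\mathcal W(R)|=C|(\phi f^{[1]}-\phi^{[1]}f)(R)|\le C\xi\sqrt{E_\phi(R)}.$$

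Now (4.3) gives $\int_0^R\phi^2\le CE_\phi(R)\|f\|^2\le CRE_\phi(R)$, which is (3.2). ∎

**Theorem 4.3.** *If $r$ has constant sign on $[x_0,\infty)$ and system* (2.1) *is equivalent to the free system, then* (2.5) *holds.*

*Proof.* It suffices to show that $\int_R^{2R}|r|\le C/R$ for large $R$.

*The case $r\ge0$.* Let $\psi$ and $\tilde\psi$ be the $L^2$-solutions at the energies $-\kappa^2$ and $-4\kappa^2$, where $0<\kappa\le1$, normalized to equal $1$ at $x_0$. On $[x_0,\infty)$, they are positive, decreasing and convex, with $\psi'\le-\kappa\psi$ and $\tilde\psi'\le-2\kappa\tilde\psi$. Therefore,

$$0\le\psi'\tilde\psi-\psi\tilde\psi'=3\kappa^2\int_x^\infty\psi\tilde\psi\le\kappa\psi\tilde\psi.$$

This means that $0\le(\log(\psi/\tilde\psi))'\le\kappa$. So $d=\psi-\tilde\psi$ satisfies

$$0\le d\le\min\{1,\kappa x\}\,\psi\quad\text{on }[x_0,\infty).\tag{4.4}$$

The squared cosine of the angle between $e_{i\kappa}$ and $e_{2i\kappa}$ in $H^1$ is at most $8/9$. By Lemma 4.1, it follows that $\|d\|_{H^1}\ge c\|\psi\|$. On the other hand, the equation $d''=(r+4\kappa^2)d-3\kappa^2\psi$ implies

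$$\|d\|_{H^1}\le C\|d\|_{L^2(x_0,\infty)}+C\kappa^2\|\psi\|.$$

Hence there is $c_1>0$ such that, for small $\kappa$ and $R\ge x_0$,

$$c_1\|\psi\|^2\le\int_{x_0}^\infty d^2\le4\kappa^2R^2\|\psi\|^2+\frac{\psi(2R)^2}{2\kappa},$$

where we used (4.4). For large $R$, choose $\kappa=\sqrt{c_1/8}/R$. Since $\|\psi\|^2\ge\frac R4\psi(R/2)^2$, we obtain $\psi(R/2)\le C\psi(2R)$. By convexity,

$$\psi(2R)\int_R^{2R}r\le|\psi'(R)|\le\frac2R\,\psi(R/2)\le\frac CR\,\psi(2R).$$

*The case $r\le0$.* We first prove that

$$\|(A_r+\kappa^2)\varphi\|\ge c\kappa^2\|\varphi\|,\qquad0<\kappa^2\le\|r\|_\infty,\tag{4.5}$$

for all $\varphi\in H^2$ with compact support in $(0,\infty)$.

Let $\mathcal Q$ be the free Neumann resolvent at the point $-\kappa^2$. Its norm on $H^1$ is $\kappa^{-2}$, and

$$\mathcal Qe_\zeta=\frac{e_\zeta+i\zeta\kappa^{-1}e_{i\kappa}}{\zeta^2+\kappa^2},\qquad\zeta\ne i\kappa.$$

By Lemma 4.1 and density, $(A_r+\kappa^2)\mathbf U\mathcal Qg=\mathbf Ug$ in the sense of distributions for all $g\in H^1$. Put $F=(A_r+\kappa^2)\varphi$, take $g=\mathbf U^{-1}\varphi$, and pair with $\varphi$. This gives

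$$\|\varphi\|^2\le C\kappa^{-2}\|\varphi\|_{H^1}\|F\|\le C\kappa^{-2}(\|\varphi\|+\|F\|)\|F\|,$$

which implies (4.5).

Let $V=-r$ on $[x_0,\infty)$ and $V=0$ elsewhere on $\mathbb R$. We may assume $V\not\equiv0$. Define Otelbaev's function $h(x)>0$ by

$$h(x)\int_{x-h(x)}^{x+h(x)}V=1.$$

It is continuous. For $R\ge2x_0$, let $d(x)$ be the distance from $x$ to the complement of $[R/2,4R]$. Let $d/h$ attain its maximum $2L$ at a point $y$, and put $h_0=h(y)$.

We claim that $L\le C$. This gives $h\ge cR$ on $[R,2R]$, and the required bound follows by covering $[R,2R]$ with boundedly many intervals of length $cR$.

Suppose $L\ge10$. On $I=(y-Lh_0,y+Lh_0)$, we have $h\ge h_0/2$. Hence $V$ has integral at most $2/h_0$ over each interval of length $h_0$ centered in $I$. The Sobolev inequality on these intervals gives

$$\int_IV|g|^2\le\tfrac12\|g'\|^2+Ch_0^{-2}\|g\|^2,\qquad g\in H_0^1(I).\tag{4.6}$$

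So the Dirichlet realization $H_I$ of $A_r$ on $I$ is bounded below by $-Ch_0^{-2}$.

Let $g_0$ equal $1$ for $|x-y|\le h_0$, vanish for $|x-y|\ge5h_0$, and be linear in between. Then

$$\int(g_0'^2-Vg_0^2)\le-\frac1{2h_0}\le-\frac{\|g_0\|^2}{20h_0^2}.$$

Therefore the spectral measure of $g_0/\|g_0\|$ for $H_I$ gives mass at least $c$ to $[-Ch_0^{-2},-h_0^{-2}/40]$. Some subinterval of length at most $Ch_0^{-2}/L$ has mass at least $c/L$. Let $-\kappa^2$ be an eigenvalue in this subinterval, and let $g$ be the normalized spectral projection of $g_0$ onto it. Then $h_0^{-2}/40\le\kappa^2\le\|r\|_\infty$, and

$$\|(H_I+\kappa^2)g\|\le\frac C{Lh_0^2},\qquad\|g\|_{L^2(\operatorname{supp}g_0)}\ge\frac c{\sqrt L},\qquad\|g'\|\le\frac C{h_0}.$$

The last estimate follows from (4.6).

Take $\chi\in C_c^\infty(I)$ equal to $1$ for $|x-y|\le Lh_0/2$, with $|\chi^{(n)}|\le C(Lh_0)^{-n}$ for $n\le2$. Applying (4.5) to $\varphi=\chi g$, we get $cL^{-1/2}\le CL^{-1}$. Thus $L\le C$. ∎

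## 5. Sufficient conditions for inequality (D)

For real $\zeta=\xi\ge0$, consider the estimate

$$E_\phi(x)\le C(R/x)^\beta E_\phi(R)\quad\text{with some }\beta\in[0,1).\tag{5.1}$$

Assume (H). If (5.1) holds for $\xi=0$, all real solutions and all sufficiently large $x\le R$, then Lemma 3.1 and integration give (3.2) for $\xi=0$.

**Lemma 5.1.** *Assume* (H), *and let* (D) *hold for $\xi=0$. Suppose that* (5.1) *holds, with fixed $C$ and $\beta$, for all $\xi>0$, all real solutions, and $\max\{1,1/\xi\}\le x\le R$. Then* (D) *holds uniformly in $\xi$.*

*Proof.* Let $\Gamma(\cdot,y)$ be the zero-energy solution with $\Gamma(y,y)=0$ and $\Gamma_x(y,y)=1$. By (3.2), $\int_0^y\Gamma(x,y)^2dx\le Cy^3$ for $y\ge1$. This integral is bounded for $y\le1$.

Let $\phi$ be a solution at the energy $\xi^2$, and let $\phi_0$ be the zero-energy solution with the same Cauchy data at $R\ge1$. Then

$$\phi(x)=\phi_0(x)+\xi^2\int_x^R\Gamma(x,y)\phi(y)\,dy.$$

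The integral operator on the right has Hilbert–Schmidt norm at most $C\xi^2R^2$ on $L^2(0,R)$. Hence there is $\delta\in(0,1)$ such that (3.2) holds uniformly for $\xi R\le\delta$.

If $\xi R>\delta$, put $R_1=\max\{1,\delta/\xi\}$. By the case just considered, or by Lemma 3.1(ii) if $R_1=1$, we have $\int_0^{R_1}|\phi|^2\le CR_1E_\phi(R_1)$. By Lemma 3.1(i), estimate (5.1) extends to $R_1\le x\le R$. Integrating it, we obtain (3.2). ∎

*Proof of Theorem 2.3.* Condition (2.5) implies (H). Necessity therefore follows from Theorems 4.3 and 2.2.

Conversely, let (2.5) hold, and let (D) hold for $\xi=0$. For $x\ge\max\{1,1/\xi\}$, we have $|p(x)|\le C\xi$, so $E_\phi\asymp\phi^2+\xi^{-2}\phi'^2$. The logarithmic derivative of the last expression is bounded in modulus by $|r|/\xi$, and $\xi^{-1}\int_x^\infty|r|\le C$. Thus (5.1) holds with $\beta=0$. It remains to apply Lemma 5.1 and Theorem 2.2. ∎

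*Proof of Theorem 2.4.* Choose $s_0<3/4$ such that $x|p(x)|\le s_0$ for large $x$. Hypothesis (H) clearly holds. We verify the assumptions of Lemma 5.1.

*Zero energy.* Put $s=xp(x)$ and $y=x\phi^{[1]}$, so that $E_\phi=\phi^2+y^2$. By (3.1),

$$x\phi'=-s\phi+y,\qquad xy'=-s^2\phi+(1+s)y.\tag{5.2}$$

For the positive definite form $Q=y^2-\phi y+\frac{11}{16}\phi^2$, we find

$$(xQ)'=2(1+s)y^2-\Big(2s^2+\frac58\Big)\phi y+\Big(s^2-\frac{11}8s+\frac{11}{16}\Big)\phi^2.$$

Four times the determinant of this form equals

$$\Big(\frac34-s\Big)\Big[7-(3-4s)\Big(s-\frac14\Big)^2\Big].$$

The expression in square brackets is at least $1$ for $|s|\le3/4$. Hence $(xQ)'\ge\epsilon Q$ for large $x$, with some $\epsilon\in(0,1)$. This gives (5.1) with $\beta=1-\epsilon$, so (D) holds for $\xi=0$.

*Positive energies.* We use Prüfer variables built from the quasi-derivative (compare [2]) and the averaging of the modulus of the cosine (compare [18]). Write $\phi=N\sin\vartheta$ and $\phi^{[1]}=\xi N\cos\vartheta$. Then

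$$(\log N)'=p\cos2\vartheta-\frac{p^2}{2\xi}\sin2\vartheta,\qquad\vartheta'=\xi-p\sin2\vartheta+\frac{p^2}\xi\sin^2\vartheta.\tag{5.3}$$

For $x\ge\max\{1,1/\xi\}$, we have $E_\phi\asymp N^2$, $|\vartheta'-\xi|\le C/x$ and $\xi^{-1}\int_x^\infty p^2\le M$.

Let $F$ be a continuous periodic function with mean $\overline F$, and let $F_1$ be a bounded primitive of $F-\overline F$. Then $F(\vartheta)-\overline F=\xi^{-1}(F_1(\vartheta))'+O(1/(\xi x))$. Integration by parts gives, uniformly in this range,

$$\int_x^RF(\vartheta(t))\,\frac{dt}t=\overline F\log\frac Rx+O(1).\tag{5.4}$$

Taking $F=|\cos2\vartheta|$, whose mean is $2/\pi$, we obtain (5.1) with $\beta=4s_0/\pi<3/\pi<1$. Lemma 5.1 and Theorem 2.2 now prove the first assertion.

For $r=\frac34(1+x)^{-2}$, the function $\phi=(1+x)^{-1/2}$ is a zero-energy solution. It satisfies $\int_0^R\phi^2=\log(1+R)$ and $\int_R^{2R}\phi^2<\log2$. So (D) fails, and Theorem 2.2 excludes equivalence. ∎

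## 6. Examples

**Example 6.1.** Let $\rho=k=1$ and $\gamma=-\mu(1+x)^{-\alpha}$, where $\alpha\ge0$ and $\mu\ne0$ is real. Then $r=\mu(1+x)^{-\alpha}$. The system is equivalent to the free one exactly when

$$\alpha>2,\qquad\text{or}\qquad\alpha=2\ \text{ and }\ \mu<3/4.$$

Indeed, Theorem 2.4 applies for $\alpha>2$, and (2.5) fails for $\alpha<2$. Let $\alpha=2$. At zero energy, the vector $(\phi,(1+x)\phi')$ solves a system with constant coefficients in the variable $\log(1+x)$. Its eigenvalues are $\frac12\pm\sqrt{\mu+1/4}$. If $\mu<3/4$, both real parts exceed $-1/2$, so (5.1) holds and Theorem 2.3 applies. If $\mu\ge3/4$, the solution $(1+x)^{1/2-\sqrt{\mu+1/4}}$ violates (D).

In particular, equivalence holds for $\alpha=2$ and $\mu<-1/4$, although the Neumann problem then has infinitely many negative eigenvalues.

**Example 6.2.** Let $\rho=k=(1+x)^{d-1}$ and $\gamma=0$. System (1.1) describes radial heat flow outside the unit ball of $\mathbb R^d$, controlled by the flux through the sphere. Here

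$$r=\frac{(d-1)(d-3)}{4(1+x)^2}.$$

For $d=1,3$, the potential vanishes. By Example 6.1, the system is also equivalent to the free one for $d=2$, where (1.3) fails. It is not equivalent to the free one for any $d\ge4$.

**Example 6.3.** Let $\rho=k=1$ and $r=-\gamma=\mu\sin2x/(1+x)$ with real $\mu$. Then $xp=\frac\mu2\cos2x+O(1/x)$, so (H) holds. We show that the system is equivalent to the free one exactly when $|\mu|<2$.

We use the averaging substitution of Harris and Lutz [12]. Suppose that

$$x\Psi'=\big(B+P'(x)+O(1/x)\big)\Psi,$$

where the matrix $B$ is constant and $P$ is periodic. For large $x$, the substitution $\Psi=(I+P/x)\Psi_1$ gives $x\Psi_1'=(B+O(1/x))\Psi_1$.

For system (5.2), the matrix $B$ has the characteristic polynomial $z^2-z+\mu^2/8$. Its roots have nonnegative real parts. Gronwall's inequality gives (5.1) with $\beta=1/2$ at zero energy. For $\xi>0$, insert the estimate

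$$|p\cos2\vartheta|\le\frac{|\mu|}{4x}\big(\cos^22x+\cos^22\vartheta\big)+O(x^{-2})$$

into (5.3) and use (5.4). This gives (5.1) with $\beta=|\mu|/2$. By Lemma 5.1, equivalence holds for $|\mu|<2$.

Now let $|\mu|\ge2$. Apply the substitution to $\Psi=(a,e^{2ix}b)$ in (3.3) with $\zeta=1$. Then $B=-\frac\mu4\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Levinson's asymptotic theorem yields a solution with $E_\phi(x)\asymp x^{-|\mu|/2}$ for large $x$. By Lemma 3.1(ii), this solution violates (D). Thus, for potentials that change sign, it is not enough to check (D) at zero energy.

**Example 6.4.** The weight $x$ in (1.3) cannot be replaced by any continuous weight $h\ge0$ with $h(x)=o(x)$.

Choose $R_n\ge n$ such that $R_{n+1}>2R_n$ and $h(x)\le2^{-n}x$ for $x\ge R_n$. Let $r$ be a sum of uniformly bounded smooth nonnegative bumps, the $n$-th being supported in $(R_n,2R_n)$ and having integral $n/R_n$. Then

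$$\int_0^\infty h\,|r|\le\sum_n2n\,2^{-n}<\infty,$$

whereas (2.5) fails. By Theorem 2.3, system (1.1) with $\rho=k=1$ and $\gamma=-r$ is not equivalent to the free system.
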